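# Strategic Sensor Protection Is $\Sigma_2^p$-Hard to Approximate: The Exact Budget–Index Exponent Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to spend a budget on protecting the sensors of $N$ linear agents so as to maximize the security index. The designer may overspend by a factor $N^{\theta_1}$ and may fall short of the optimal index, capped at $N$, by a factor $N^{\theta_2}$. Given an oracle that finds undetectable attacks, a classical pricing rule succeeds whenever $\theta_1+\theta_2\ge1$. We prove that the task is $\Sigma_2^p$-hard for all fixed exponents with $\theta_1+\theta_2<1$. Unless the polynomial hierarchy collapses, polynomially many calls to an attack finder or a mixed-integer linear solver therefore cannot improve these exponents. Without an oracle, no fixed pair $\theta_1,\theta_2<1$ is attainable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. The hard instances consist of integrators with equal protection costs and measurement coefficients in $\{0,\pm1\}$. Their state and output dimensions are polynomial in $N$, with a degree depending on the exponents. The main tool is a theorem that realizes implicitly described hitting-set problems as sensor-protection problems, with attacks of nearly linear size.

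**Index Terms.** Resilient control systems, security index, sensor attacks, security allocation, computational complexity.

## I. Introduction

Networked control systems act on measurements that an adversary may falsify. Their resilience is commonly quantified by the *security index*, the smallest number of outputs that must be compromised in an undetectable attack. An operator can raise this index by protecting selected sensors, but the budget rarely covers all of them.

This allocation problem has been studied for over fifteen years. For power systems, Dán and Sandberg [2] and Kim and Poor [3] proposed greedy selection rules. For multi-agent systems, Shinohara, Johansson, and Sandberg [1] formulated budgeted maximization of the index and noted that it is NP-hard. They gave an exhaustive algorithm and a polynomial-time algorithm. The guarantee of the latter concerns a surrogate, the number of observed eigendirections, and leaves open whether the index itself can be approximately maximized.

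### A. Motivation and Contribution

Evaluating the index is NP-hard [4], [5]. This need not be a decisive obstacle, since attacks can be sought with mixed-integer solvers. One can find an attack, block it, and repeat. The main question is therefore how well an operator can protect a system *when finding attacks costs nothing*. Our contributions are the following.

- We realize hitting-set problems described by $m\le N$ locally constrained variables as $N$-agent systems. Hitting sets give index at least $(1-\delta)N$. All other sets of size at most $N^{1-\delta}$ give index at most $mN^\delta$ (Theorem 1).
- With an attack oracle and a budget overrun $\rho\le N$, one can secure the smaller of $\rho$ and the optimal index. For $\rho=N^\theta$ and $\theta+\varepsilon<1$, we prove that securing more than $\rho N^\varepsilon$ is $\Sigma_2^p$-hard, even if the original budget suffices for index $(1-\varepsilon)N$ (Theorem 2).
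- We classify all pairs of budget and index exponents, with and without an oracle, under the assumptions $\Sigma_2^p\ne\mathrm P^{\mathrm{NP}}$ and $\mathrm{NP}\ne\mathrm{RP}$, respectively (Theorem 3). The exact decision problem is $\Sigma_2^p$-complete (Corollary 1).

These are worst-case results for the model of [1], in which agents have vector states and outputs.

Two lines of earlier work are closest. The first concerns finding sparse or short vectors. The sparsest vector of a real subspace is hard to approximate within any constant under randomized reductions [6], and polynomial factors have recently been reached for related lattice problems [7]; see also [8]. Such results concern the attacker's task and impose no limit once an oracle is available.

The second concerns the polynomial hierarchy. Exact completeness is known for many interdiction and fortification problems [9], [10]. Umans [11] and Ta-Shma, Umans, and Zuckerman [12] used dispersers to prove $\Sigma_2^p$-hardness of approximation for succinctly described covering problems. We use their idea of encoding an existential assignment as a small set. To reach the exact threshold, we must also express the covering problem through linear measurements with almost no loss in attack size.

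### B. Organization

Section II formulates the problem. Section III states the realization theorem, and Section IV derives the approximation threshold. Section V concludes. The construction is given in the appendices.

*Notations.* $\mathbb F=\mathbb F_p$ is a prime field, with elements $0,\dots,p-1$. The symbol $\otimes$ denotes the tensor or Kronecker product. A map applied to some factors of a tensor product acts as the identity on the others. Implicit constants and polynomial degrees may depend on parameters declared fixed.

## II. Problem Formulation

### A. System Model with Security Measure

The agents $i\in\mathcal V=\{0,\dots,N-1\}$ obey
$$x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i(k)=C_ix(k)+a_i(k).$$
Here $x\in\mathbb R^n$ stacks the states and $a_i$ is a sensor attack. Let $A=\mathrm{blkdiag}(A_i)$, and let $C_R$ stack the matrices $C_i$ with $i\in R$. All data are rational, and $(A,C_{\mathcal V})$ is observable. We omit the noise terms of [1], which do not affect the index.

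The operator chooses a secure set $S\subseteq\mathcal V$, which forces $a_i=0$ for $i\in S$. Its cost is $c(S)=\sum_{i\in S}c_i$, where $c_i>0$ is the extra cost of securing agent $i$. Budgets are measured net of the cost of leaving every agent unprotected.

### B. Attacker Model and Security Index

The attacker knows the system and $S$. By [1, Theorem 1], an undetectable attack confined to $T\subseteq\mathcal V$ exists exactly when $(A,C_{\mathcal V\setminus T})$ is unobservable. We call such a $T$ an *attack set*.

**Definition 1.** The security index $\alpha(S)$ is the smallest size of an attack set disjoint from $S$. It is $+\infty$ if there is none.

We say that agent $i$ *sees* $x$ if $C_ix\ne0$. When $A=I$,
$$\alpha(S)=\min\big\{\,|\{i: C_ix\ne0\}|\ :\ x\neq0,\ C_Sx=0\,\big\}.\tag{1}$$

### C. Problem of Interest

For a budget $\beta$, the design problem of [1] is
$$P_0:\qquad \alpha^\star(\beta)=\max\{\alpha(S):c(S)\le\beta\}.$$

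**Definition 2.** For $\rho,\gamma\ge1$, a *$(\rho,\gamma)$-approximation* is a set $S$ with
$$c(S)\le\rho\beta,\qquad \alpha(S)\ge\min\{\alpha^\star(\beta),N\}/\gamma .$$

Given $S$ and $l$, an *attack oracle* returns an attack set of size at most $l$ disjoint from $S$, or reports that none exists. Attack sets are verified by a rank test, so an NP oracle can implement an attack oracle.

The class $\mathrm P^{\mathrm{NP}}$ consists of the problems decidable in polynomial time with an NP oracle. A complete problem for $\Sigma_2^p$ is to decide $\exists u\,\forall u'\,\psi(u,u')$ for a Boolean formula $\psi$. If $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, the polynomial hierarchy collapses.

We ask which pairs $(\rho,\gamma)$ are attainable in polynomial time, with and without an oracle.

## III. Security Index and Hitting Sets

We first show how much structure the function $S\mapsto\alpha(S)$ can encode. Let $N$ be a power of two and $p$ a prime with $N<p<2N$, so that $\mathcal V\subset\mathbb F$.

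**Definition 3.** A *description of length $m$* consists of variables $w_1,\dots,w_m\in\mathbb F$, a set $J\subseteq\{1,\dots,m\}$, and constraints on at most three variables each, given by tables. A solution $w$ of the constraints *names* the set
$$T(w)=\{w_j:j\in J\}\cap\mathcal V .$$

**Theorem 1.** Fix $\delta\in(0,1)$ and let $N$ be a sufficiently large power of two. From any description of length $m\le N$, one can construct an observable $N$-agent system, deterministically and in time $N^{O(1)}$, with $A=I$ and all entries of $C$ in $\{0,\pm1\}$. For every $S\subseteq\mathcal V$, it has the following properties.

1. If $S$ meets $T(w)$ for every solution $w$, then $\alpha(S)\ge(1-\delta)N$.
2. If $S$ misses $T(w)$ for some solution $w$ and $|S|\le N^{1-\delta}$, then $\alpha(S)\le mN^\delta$.

*Proof.* See Appendix E, which builds on Appendices A–D. ∎

A description may name exponentially many sets, and the index of a single polynomial-size system tests whether $S$ meets all of them. The nearly linear dependence on $m$ is what yields the exact threshold below.

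**Remark 1.** Taking $J=\emptyset$ shows that distinguishing $\alpha(\emptyset)\le N^{2\delta}$ from $\alpha(\emptyset)\ge(1-\delta)N$ is NP-hard. This special case belongs to the line of work [6]–[8], and we claim no priority for it. Our use of Theorem 1 depends on its holding for all secure sets at once.

## IV. Strategic Implementation of the Security Measure

We give the oracle algorithm, prove the matching lower bound, and then state the classification.

### A. Pricing Algorithm

Algorithm 1 applies the covering rule of Bar-Yehuda and Even [13] to attack sets.

> **Algorithm 1** (input: system, costs, budget $\beta$, overrun $\rho\in[1,N]$)
>
> For $l=0,\dots,N$:
> 1. Set $S_l=\emptyset$ and $\tilde c_i=c_i$ for all $i$.
> 2. While the oracle finds an attack set $T$ with $|T|\le l$ and $T\cap S_l=\emptyset$, subtract $\min_{i\in T}\tilde c_i$ from every $\tilde c_i$ with $i\in T$. Add the agents with $\tilde c_i=0$ to $S_l$.
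>
> Return $S_l$ for the largest $l$ with $c(S_l)\le\rho\beta$.

**Proposition 1.** Algorithm 1 makes $O(N^2)$ oracle calls and returns a set $S$ with $c(S)\le\rho\beta$ and $\alpha(S)\ge\min\{\alpha^\star(\beta),\rho\}$.

*Proof.* Each iteration adds an agent, and $\alpha(S_l)>l$ at termination. Let $\Delta$ be the sum of the minima used for a given $l$. Each iteration lowers at most $l$ residual costs, so $c(S_l)\le l\Delta$. Any $S'$ with $\alpha(S')>l$ meets every set $T$ found, so $\Delta\le c(S')$. Hence
$$c(S_l)\le l\,c(S')\quad\text{whenever }\alpha(S')>l.\tag{2}$$
Apply (2) with an optimal $S'$ and $l=\min\{\alpha^\star(\beta)-1,\lfloor\rho\rfloor\}$. ∎

### B. Lower Bound with an Oracle

#### 1) Preliminaries

**Lemma 1.** Fix $\delta\in(0,1)$, and let $N$ exceed a sufficiently large fixed power of $\nu\ge2$. There are sets $\Lambda(\pi)\subseteq\mathcal V$, one for each binary string $\pi$ of length at most $\nu$, with the following properties.

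1. $|\Lambda(\pi)|\le N^{\delta/2}$. The relation $i\in\Lambda(\pi)$ has a circuit of size polynomial in $\nu+\log N$, constructible in time $N^{O(1)}$.
2. Every $S$ with $|S|\le N^{1-\delta}$ contains $\Lambda(\pi)$ for at most $|S|$ strings $\pi$.

*Proof.* See Appendix A. ∎

For $u\in\{0,1\}^\nu$, let $\Lambda^*(u)$ be the union of $\Lambda(\pi)$ over all prefixes $\pi$ of $u$. Then $|\Lambda^*(u)|\le N^\delta$.

The *search tree* of $S$ starts at the empty string. A string $\pi$ of length less than $\nu$ receives both children whenever $\Lambda(\pi)\subseteq S$. If $|S|\le N^{1-\delta}$, the tree has at most $|S|+1$ leaves. Each leaf $\pi$ has length $\nu$ or satisfies $\Lambda(\pi)\not\subseteq S$.

#### 2) Main Result

**Theorem 2.** Fix $\theta\ge0$ and $\varepsilon>0$ with $\theta+\varepsilon<1$. Under deterministic polynomial-time reductions, it is $\Sigma_2^p$-hard to distinguish
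$$\text{(Yes)}\quad\alpha^\star(\beta)\ge(1-\varepsilon)N\qquad\text{from}\qquad\text{(No)}\quad\alpha^\star(N^\theta\beta)\le N^{\theta+\varepsilon}.$$
This holds for systems with $A=I$, entries of $C$ in $\{0,\pm1\}$, and $c_i=1$ for all $i$.

*Proof.* Consider $\exists u\,\forall u'\,\psi(u,u')$. By padding, assume that $u,u'\in\{0,1\}^\nu$ and that $\psi$ has size at most $\nu$. Put $\delta=\varepsilon/3$. Let $N$ be the first power of two above a sufficiently large fixed power of $\nu$. Set $\beta=\lfloor N^\delta\rfloor$ and $M=\lfloor N^\theta\beta\rfloor\le N^{1-\delta}$.

A *certificate* is a list of $M+1$ records, with repetitions allowed. Each record has one of two forms:

- (a) a string $\pi$ of length at most $\nu$ and an agent $i\in\Lambda(\pi)$, which the record names;
- (b) a string $\pi$ of length $\nu$ and a string $u'$ for which $\psi(\pi,u')$ is false.

Associate with $\pi$ the interval of $\nu$-bit integers having prefix $\pi$. We require the first interval to start at $0$, the last to end at $2^\nu-1$, and each to start at most one step after its predecessor ends. Consequently, every $u$ has a prefix in some record.

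These conditions involve only single or consecutive records. They are checked by a circuit of size $(M+1)\,\mathrm{poly}(\nu+\log N)$. Introduce one variable per input and per gate. Use partial sums to assemble each named agent from its bits into a variable in $J$, with value $N\notin\mathcal V$ for records of form (b). This gives a description of length $m\le N^{\theta+2\delta}\le N$ whose solutions encode the certificates. Apply Theorem 1.

Suppose that $\psi(u,u')$ holds for some $u$ and all $u'$. Every certificate has a record whose string is a prefix of $u$. That record cannot have form (b), so it names an agent of $\Lambda^*(u)$. Thus $\Lambda^*(u)$ meets every named set. Its cost is at most $\beta$, and its index is at least $(1-\delta)N$.

Suppose instead that the formula is false, and let $|S|\le M$. List the leaves of the search tree of $S$ from left to right. If $\Lambda(\pi)\not\subseteq S$, use form (a) with an agent outside $S$. Otherwise $\pi$ has length $\nu$, and form (b) is available. Repeating the last record as needed gives a certificate whose named set misses $S$. Hence $\alpha(S)\le mN^\delta\le N^{\theta+\varepsilon}$. ∎

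Proposition 1 guarantees an index no larger than the overrun factor. Theorem 2 shows that this is essentially all that can be guaranteed efficiently, even when the original budget could force the attacker to compromise almost every agent.

### C. Approximation Performance

**Theorem 3.** Fix $\theta_1,\theta_2\in[0,1]$, and consider computing an $(N^{\theta_1},N^{\theta_2})$-approximation of $P_0$.

1. If $\max\{\theta_1,\theta_2\}=1$, this is possible in polynomial time. Otherwise it is impossible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.
2. If $\theta_1+\theta_2\ge1$, it is possible in polynomial time with an attack oracle. Otherwise it is impossible in deterministic polynomial time with any NP oracle unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

Both lower bounds hold for the class of systems in Theorem 2.

*Proof.* We begin with statement 2. If $\rho\gamma\ge N$, then $\min\{\alpha^\star,\rho\}\ge\min\{\alpha^\star,N\}/\gamma$, so Proposition 1 applies.

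If $\theta_1+\theta_2<1$, use Theorem 2 with $\theta=\theta_1$ and $0<\varepsilon<1-\theta_1-\theta_2$. For large $N$, an approximation $S$ of a Yes instance has
$$\alpha(S)\ge(1-\varepsilon)N^{1-\theta_2}>N^{\theta_1+\varepsilon}.$$
For a No instance, $\alpha(S)\le N^{\theta_1+\varepsilon}$. One more oracle call separates the two cases.

For statement 1, if $\theta_1=1$, protect every agent with $c_i\le\beta$. If $\theta_2=1$, protect none.

Now let $\delta=(1-\max\{\theta_1,\theta_2\})/4>0$. By Valiant and Vazirani [18], $\mathrm{NP}=\mathrm{RP}$ follows if one can find, in polynomial time, the solution $u^*$ of any formula $\psi(u)$ promised to have exactly one solution.

Choose $N$ and $\beta$ as in the proof of Theorem 2. Take a description whose solutions encode a satisfying assignment $u$ and name one agent of $\Lambda^*(u)$. Its length is at most $N^\delta$, and its named sets are the singletons of $\Lambda^*(u^*)$. Theorem 1 gives $\alpha^\star(\beta)\ge(1-\delta)N$.

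An approximation $S$ therefore has $|S|\le N^{1-\delta}$ and $\alpha(S)>N^{2\delta}$. By the second part of Theorem 1, $S\supseteq\Lambda^*(u^*)$. So $u^*$ is one of the at most $|S|+1$ leaves of the search tree of $S$, and it is found by testing them. ∎

**Corollary 1.** Deciding whether $\alpha^\star(\beta)>l$, with $l$ part of the input, is $\Sigma_2^p$-complete. For $l\ge1$, the cheapest $S$ with $\alpha(S)>l$ can be approximated within a factor $l$ in polynomial time with an NP oracle. For fixed $\varepsilon\in(0,1)$, the factor $l^{1-\varepsilon}$ is not attainable in this way unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

*Proof.* The decision problem asks whether some affordable $S$ makes $(A,C_{\mathcal V\setminus T})$ observable for all $T\subseteq\mathcal V\setminus S$ with $|T|\le l$. It thus lies in $\Sigma_2^p$. The factor $l$ follows from (2). For both lower bounds, apply Theorem 2 with parameters $1/2$ and $\varepsilon/2$, and take $l=\lfloor N^{(1+\varepsilon)/2}\rfloor$. Then $l^{1-\varepsilon}\le N^{1/2}$. ∎

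Mixed-integer linear programs can be solved in polynomial time with an NP oracle. The lower bounds therefore cover every polynomial-time procedure that calls a solver for them. This includes constraint generation with polynomially many rounds.

**Remark 2.** The situation is very different for an infinite index. The rank of the observability matrix is submodular, so the greedy algorithm finds an observable secure set within a factor $1+\ln n$ of the minimum cost [19].

**Remark 3.** The hard systems have $n=N^{O(1)}$ states. Adding $n-N$ agents without sensors makes every agent a scalar integrator. For such agents, Theorem 2 still gives $\Sigma_2^p$-hardness of $(N^{\theta_0},N^{\theta_0})$-approximation for some absolute constant $\theta_0>0$. We do not claim the exact threshold in that setting.

## V. Conclusion and Future Work

This paper determined the approximability of budgeted security-index maximization at the level of exponents. Unless the polynomial hierarchy collapses, an attack oracle gives exactly the trade-off $\theta_1+\theta_2\ge1$. Better guarantees for the index must therefore use structure in the dynamics or the sensing pattern. The exact threshold when each agent has a bounded number of states and outputs is left open.

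## Appendix A: Lossless Families and Proof of Lemma 1

A *measure* is a real-valued function on a finite set, with no sign restriction. Its *atoms* are the points where it is nonzero. Its image under a map $f$ is $(f\mu)(v)=\sum_{f(u)=v}\mu(u)$.

A family of linear maps $E_y:\mathbb F^d\to\mathbb F^b$, $y\in Y$, is *$(k,\eta)$-lossless* if
$$\frac1{|Y|}\sum_{y\in Y}|E_y(U)|\ge(1-\eta)|U|$$
for every finite-dimensional $\mathbb F$-space $V$ and every $U\subseteq\mathbb F^d\otimes V$ with $|U|\le k$.

At most $2(|U|-|E_y(U)|)$ elements of $U$ share their image with another element. For $k\ge2$ and $\eta<1/2$, this gives three properties.

- **(L1)** On average over $y$, at most $2\eta|U|$ elements of $U$ share their image.
- **(L2)** Two distinct tensors have equal images for at most a fraction $2\eta$ of the seeds $y$.
- **(L3)** A nonzero measure with at most $k$ atoms has a nonzero image for some $y$.

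Applying the family along $r$ tensor axes with independent seeds gives the same properties with $r\eta$ in place of $\eta$, provided $r\eta<1/2$.

Identify $\mathbb F^d$ with the polynomials of degree less than $d$, and put
$$J_yf=\big(f(y),f'(y),\dots,f^{(b-1)}(y)\big).$$
The next lemma is a version of the expander theorem of Kalev and Ta-Shma [14]. We include their argument in the form needed here.

**Lemma 2.** Let $h=\lfloor(2k)^{1/b}\rfloor+1$ and $D=2bdh$. For every $Y\subseteq\mathbb F$ with $|Y|>D$, the family $(J_y)_{y\in Y}$ is $(k,D/|Y|)$-lossless.

*Proof.* Identify $V$ with an extension field of $\mathbb F$, so that $U$ is a set of polynomials over $V$. It suffices to find, in each nonempty $U$, an element $f$ that shares its image for at most $D$ seeds. The claim then follows by removing $f$ and using induction.

Consider polynomials $Q(X,Y_0,\dots,Y_{b-1})$ over $V$, of degree less than $bdh$ in $X$ and less than $h$ in each $Y_j$. The polynomial $Q[f]=Q(X,f,\dots,f^{(b-1)})$ has degree less than $D$. Since $bdh\cdot h^b>Dk$, some nonzero $Q$ satisfies $Q[f]=0$ for all $f\in U$.

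Choose such a $Q$ of least total degree in the $Y_j$. It involves some $Y_j$; let $Y_t$ be the last one. As $h<p$, the derivative $Q_t=\partial Q/\partial Y_t$ is nonzero. By minimality, $Q_t[f]\ne0$ for some $f\in U$.

Let $y$ not be a root of $Q_t[f]$, which excludes fewer than $D$ seeds. Suppose that $J_yg=J_yf$ for some $g\in U\setminus\{f\}$. Then $g-f$ vanishes at $y$ to an order $e$ with $b\le e<d<p$. For $j\le t$, its $j$th derivative vanishes to order exactly $e-j$.

In the Taylor expansion of $Q[g]-Q[f]$, the term $Q_t[f]\,(g-f)^{(t)}$ has order $e-t\ge1$ at $y$. Every other term has higher order. This contradicts $Q[g]=Q[f]=0$. ∎

*Proof of Lemma 1.* Let $b+1=\lceil2/\delta\rceil$. Choose a prime $q$ between $\frac12N^{1/(b+1)}$ and $N^{1/(b+1)}$, and embed $\mathbb F_q^{b+1}$ in $\mathcal V$ by base-$q$ expansion. Define
$$f_\pi=X^{|\pi|}+\sum_j\pi_jX^{j-1},\qquad\Lambda(\pi)=\{(y,J_yf_\pi):y\in\mathbb F_q\}.$$
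The first property is immediate.

Apply Lemma 2 over $\mathbb F_q$ with $d=\nu+1$ and $k=\lfloor N^{1-\delta}\rfloor+1$. Since $(1-\delta)/b<1/(b+1)$, we have $D\le q/2$ when $N$ exceeds a large enough power of $\nu$. The sets of any $j\le k$ distinct strings then cover at least $jq/2\ge j$ agents. Taking $j=|S|+1$ proves the second property. ∎

## Appendix B: Gluing Sparse Measures

We show that consistent sparse measures on hashed tensors come from one global measure. The geometry is that of local tests for tensor codes [15]. Here the local objects are signed measures, and the conclusion is exact. Write $E_y^t$ for $E_y$ applied along axis $t$, and let $K=|Y|$.

**Lemma 3.** Let $(E_y)$ be $(k,\eta)$-lossless, with $k\ge2$ and $\eta=1/300$, and let it act on $(\mathbb F^d)^{\otimes3}\otimes V$. For $t\in\{1,2,3\}$ and $y\in Y$, let $\mu_{t,y}$ be a measure on the target space of $E_y^t$. Suppose that these measures have $W\le k$ atoms in total, and that
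$$E^{t'}_{y'}\mu_{t,y}=E^t_y\mu_{t',y'}\qquad(t\ne t').\tag{3}$$
Then some measure $\mu$ with at most $W$ atoms satisfies $E_y^t\mu=\mu_{t,y}$ for all $t,y$.

*Proof.* We use induction on $W$, the case $W=0$ being trivial.

Call $(t,y)$ a *plane* of the grid $Y^3$. It contains the points whose $t$th coordinate is $y$. Atoms are labeled by their planes. An atom has a *value* on each axis-parallel line of its plane and at each point of its plane, obtained by applying one or both of the remaining maps. By (3), planes induce equal measures on common lines and points.

*Step 1: Triangles.* A *flag* is an atom together with a point of its plane. There are $K^2W$ flags. A flag is *crowded* if another atom of the same plane has the same value at that point. By (L1) along two axes, at most $4\eta K^2W$ flags are crowded.

Group the flags by point and value. Call a group with no crowded flag a *triangle*. Its value has nonzero mass at the point, so it contains exactly one atom from each of the three planes through the point.

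Restrict (3) to the line values that lie above this point value. This shows that any two atoms of a triangle have equal coefficients and agree on their common line. Call such atoms *partners*. An atom has at most one partner in each plane, because a second one would crowd the triangle containing the first.

Call a flag *loose* if it is not in a triangle. Every group other than a triangle has at least two crowded flags and at most two uncrowded ones. Hence at most $8\eta K^2W$ flags are loose.

*Step 2: Strong pairs.* A pair of partners is *strong* if the two atoms share a triangle at no fewer than $3K/4$ points of their line. Otherwise it is *weak*. At any point of the line where they share no triangle, both flags are loose, by uniqueness of partners.

A weak pair thus accounts for more than $K/2$ loose flags and lies in fewer than $3K/4$ triangles. Each loose flag is counted for at most two pairs. So the number of incidences between triangles and weak pairs is at most three times the number of loose flags.

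Call a flag *good* if it lies in a triangle whose other two atoms form a strong pair. At most $32\eta K^2W<K^2W/8$ flags are not good. Hence some atom $u$ has fewer than $K^2/8$ flags that are not good. By symmetry, assume that its plane has $t=1$, and index its flags by $(j,l)\in Y^2$.

Let $Y_2$ be the set of $j$ for which at least $K/2$ flags $(j,l)$ are good, and define $Y_3$ symmetrically. Both sets have more than $3K/4$ elements. Write $u_j$ and $u'_l$ for the partners of $u$ in planes $(2,j)$ and $(3,l)$, when they exist. They exist for $j\in Y_2$ and $l\in Y_3$, and all have the same coefficient $\kappa$ as $u$.

*Step 3: Exact agreement.* Fix $j\in Y_2$ and $l\in Y_3$. At least $K^2/4$ pairs $(j',l')$ have both $(j,l')$ and $(j',l)$ good. Choose one for which $(j',l')$ is also good. Consecutive atoms in the sequence
$$u_j,\quad u'_{l'},\quad u_{j'},\quad u'_l$$
then form strong pairs.

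For at least $K/4$ seeds $i$, each of these three pairs lies in a triangle whose point has first coordinate $i$. By uniqueness of partners, the three triangles use the same atom of plane $(1,i)$. This atom is a partner of both $u_j$ and $u'_l$, so they have equal values at $(i,j,l)$. Property (L2) now gives
$$E_l^3u_j=E_j^2u'_l\qquad(j\in Y_2,\ l\in Y_3).\tag{4}$$

*Step 4: Removing one tensor.* By (L2), the stacked maps $(E_j)_{j\in Y_2}$ and $(E_l)_{l\in Y_3}$ are injective. Apply a left inverse of the first, along axis 2, to $(u_j)_{j\in Y_2}$. Call the resulting tensor $w$.

By (4), $E_l^3w=u'_l$ for $l\in Y_3$. Then $E_l^3(E_j^2w-u_j)=0$ for all $l\in Y_3$, so $E_j^2w=u_j$ for $j\in Y_2$.

From each $\mu_{t,y}$, subtract mass $\kappa$ at $E_y^tw$. This preserves (3). It removes an atom from more than half of the $3K$ planes and adds at most one atom to each of the others. Thus $W$ decreases, and the induction is complete. ∎

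For tensors with $r\ge3$ axes, a *face* $\sigma$ assigns seeds to some axes and leaves the others *free*. Let $E_\sigma$ apply the corresponding maps. Let $\sigma+(t,y)$ be the face that also assigns $y$ to the free axis $t$.

**Lemma 4.** Let $(E_y)$ be $(2(3K)^rk,1/300)$-lossless. Suppose that each face $\sigma$ with at most two free axes carries a measure $\mu_\sigma$ with at most $k$ atoms, and that $E_y^t\mu_\sigma=\mu_{\sigma+(t,y)}$. Then $\mu_\sigma=E_\sigma\mu$ for a single measure $\mu$ with at most $(3K)^rk$ atoms.

*Proof.* For $f=3,\dots,r$, we extend the family to faces with $f$ free axes, using at most $(3K)^{f-2}k$ atoms per face. Given such a face $\sigma$, apply Lemma 3 to three of its free axes to obtain $\mu_\sigma$.

Let $t$ be one of these three axes, and let $t'$ be any further free axis. The measures $E^{t'}_{y'}\mu_\sigma$ and $\mu_{\sigma+(t',y')}$ have the same image under every $E_y^t$. They are equal by (L3), so the extended family is consistent. ∎

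## Appendix C: Reduction to Cells of Constant Size

The spaces above are too large to tabulate. We shrink them recursively, in the spirit of proof composition [16].

A *network* consists of cells and links. A cell $P$ has a *content* in $\mathbb F^{n_P}$. A content is *admissible* if it satisfies the constraints of the cell, each of which involves at most three entries. A link $(P,P',f)$ joins distinct cells by a linear map $f$.

The *size* of a network is its number of cells and links. It has *width* at most $m$ if every $n_P\le m$ and every link matrix has at most $m$ nonzero entries.

A *signed solution* assigns to each cell a measure $\mu_P$ on its admissible contents, with $f\mu_P=\mu_{P'}$ on every link. Its *weight* is the total number of atoms. It is a *solution* if each $\mu_P$ is a unit point mass.

Fix $k\ge2$ and $n_0$. Suppose that each cell $P'$ of a new network has a parent cell $P$ in an old network, and a map $g_{P'}$ from contents of $P$ to contents of $P'$. Write $g\mu=(g_{P'}\mu_P)_{P'}$. The new network *simulates* the old one if the following hold.

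- **(S1)** If $\mu$ is a solution, so is $g\mu$.
- **(S2)** Every new signed solution of weight at most $k$ equals $g\mu$ for an old signed solution $\mu$ of weight at most $k$.
- **(S3)** Every old cell $P$ has a child whose map copies the first $\min\{n_0,n_P\}$ entries of $P$ into its first positions.

Simulation is transitive.

**Lemma 5.** Fix $n_0$ and $\zeta\in(0,1)$. There is a constant $m_*$ with the following property. If $p\ge mk^\zeta$, every network of size $s$ and width at most $m$ is simulated by a network of width at most $m_*$ and size at most $sm^{15}k^\zeta$. The construction takes time polynomial in $s,m,k,p$.

*Proof.* Take $m_*$ large and suppose that $m>m_*$. Put $d=\lceil m^{1/3}\rceil$ and $b=\lceil m^{1/20}\rceil$. One round consists of two steps.

*Step 1: Make all links projections.* Pad each content to length $d^3$ with entries constrained to be zero. Replace each link $(P,P',f)$ by a new cell with parent $P$ and three blocks of length $d^3$. The blocks hold a vector $u$, the partial sums used to compute $f(u)$, and $f(u)$, padded with zeros.

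Constraints on three entries determine the last two blocks from the first. Link the first block to $P$ and the third to $P'$. A measure on the admissible contents of the new cell is determined by its image on the first block. Hence this step is a simulation. It at most triples the size.

*Step 2: Split every cell.* Regard each content as a tensor in $(\mathbb F^d)^{\otimes3}\otimes V$, where $\dim V\in\{1,3\}$. Take $h$ from Lemma 2 and a set $Y$ of $600bdh\le mk^{1/b}\le p$ seeds. For $y\in Y$ and $\tau\in\{1,\dots,d\}^3$, define
$$E_{y,\tau}u=(u_{\tau_1},u_{\tau_2},u_{\tau_3},J_yu).$$
Appending coordinates cannot create collisions. So this family, and each subfamily with fixed $\tau$, is $(k,1/300)$-lossless.

Replace every cell by one cell for each of its planes and lines, as in Lemma 3. Link each plane to its lines. For each block projection from Step 1, link corresponding planes by the same projection. Impose each old constraint on those first-axis planes whose $\tau$ lists the first-axis coordinates of its entries. These planes contain copies of those entries.

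Property (S1) is immediate. For (S3), order entries lexicographically and use a first-axis plane with $\tau_1=1$, noting that $d^2\ge n_0$.

For (S2), Lemma 3 gives a measure $\mu_P$ for each cell $P$ that was split, with at most $k$ atoms in total. Consider the part of $\mu_P$ that violates a given constraint. Violation is visible in the planes with the corresponding $\tau$, where it is forbidden. This part therefore has zero image in all those planes, and it vanishes by (L3).

For a projection link $f$, the difference $f\mu_P-\mu_{P'}$ has at most $k$ atoms and zero image in every plane. It also vanishes by (L3). This proves (S2).

*Parameters.* The new width is at most $3(b+3)^2d^2\le m^{4/5}$. The family has $K=600bd^4h$ members, and $h\le4k^{1/b}$. The size therefore grows by a factor of at most $36K^2\le m^3k^{2/b}$.

Repeat with the width bounds $m_{j+1}=m_j^{4/5}$ while $m_j>m_*$. Then $\prod_jm_j^3\le m^{15}$. For large enough $m_*$,
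$$\sum_j\frac2{b_j}\le2\sum_{i\ge0}m_*^{-(5/4)^i/20}\le\zeta .$$
This gives the stated size. ∎

## Appendix D: Encoding Solutions as Vectors

**Proposition 2.** Fix $\zeta\in(0,1)$ and let $N$ be large. From a description of length $m\le N$, one can construct in time $N^{O(1)}$ the following objects:

- an index set $\mathcal E$, partitioned into at most $mN^\zeta$ classes;
- $\{0,\pm1\}$-matrices $G$, $Q_e$ $(e\in\mathcal E)$, and $R_{j,v}$ $(j\le m,\ v\in\mathbb F)$, all with the same number of columns.

For every solution $w$ there are nonzero vectors $x(w)\in\ker G$ and $z(w)$, and the following hold.

- **(P1)** In each class, exactly one $e$ has $Q_ex(w)\ne0$.
- **(P2)** $R_{j,v}x(w)$ equals $z(w)$ if $w_j=v$, and is zero otherwise.
- **(P3)** For $\mathcal I\subseteq\mathcal E$, let $X_{\mathcal I}=\{x\in\ker G:Q_ex=0\text{ for all }e\notin\mathcal I\}$. If $|\mathcal I|\le N^4$, there is a set $W_{\mathcal I}$ of solutions such that $X_{\mathcal I}\subseteq\mathrm{span}\{x(w):w\in W_{\mathcal I}\}$ and the vectors $z(w)$, $w\in W_{\mathcal I}$, are linearly independent.
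- **(P4)** $X_\emptyset=\{0\}$.

*Proof.* Put
$$r=\lceil120/\zeta\rceil,\qquad d=\lceil m^{1/r}\rceil,\qquad k=N^4,\qquad k_1=(6N)^{4r+32}.$$
Choose a constant $b$ such that $h=\lfloor(2k_1)^{1/b}\rfloor+1\le N^{\zeta/(4r)}$. Let $K=600rbdh<p$ and $Y=\{0,\dots,K-1\}$. By Lemma 2, the family $E_y=J_y$ is $(k_1,1/(300r))$-lossless.

Pad the description to $d^r$ variables, constraining the new ones to be zero. Identify an assignment $w$ with the $r$-variate polynomial, of degree less than $d$ in each variable, that takes these values on $\{0,\dots,d-1\}^r$. For a point $\mathbf y\in Y^r$, the first entry of $E_{\mathbf y}w$ is the value of this polynomial at $\mathbf y$.

*Step 1: All assignments.* Form a network with one unconstrained cell for each face with at most two free axes, linked as in Lemma 4. Its size is at most $3(K+1)^r=O(mN^{\zeta/4})$. Its width is at most $b^rd^2=O(N^{2/r})$.

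Apply Lemma 5 with $n_0=b^r$ and exponent $\zeta/16$. The result has constant width and $O(mN^{3\zeta/4})\le mN^\zeta$ cells.

Let $\mathcal E$ consist of the pairs (cell, admissible content), with one class per cell. Then $|\mathcal E|=N^{O(1)}$. The signed solutions form a subspace $Z\subseteq\mathbb R^{\mathcal E}$, defined by equations with coefficients in $\{0,\pm1\}$.

By (S1), each assignment $w$ gives a $0/1$ vector $z(w)\in Z$ with one nonzero entry per class. By (S2) and Lemma 4:

$(\ast)$ Every vector of $Z$ with at most $k$ nonzero entries is a combination of at most $(6N)^rk$ vectors $z(w)$.

By (S3), there are $0/1$ row vectors $\varphi_{\mathbf y,\mathbf v}$ and $\chi_{j,v}$ such that
$$\varphi_{\mathbf y,\mathbf v}\,z(w)=\mathbf 1[E_{\mathbf y}w=\mathbf v],\qquad\chi_{j,v}\,z(w)=\mathbf 1[w_j=v].$$
There are polynomially many of them, since $b^r$ is constant. By (L3) along all $r$ axes, any $k_1$ or fewer of the vectors $z(w)$ are linearly independent.

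*Step 2: The constraints.* We linearize the constraints in a tensor power, a device used in [6], [17]. This increases the dimension but not the number of classes. Put $x(w)=z(w)^{\otimes4}$. Let $\ker G$ consist of the $x\in Z^{\otimes4}$ satisfying
$$(\varphi_{\mathbf y,\mathbf v_0}\otimes\varphi_{\mathbf y,\mathbf v_1}\otimes\varphi_{\mathbf y,\mathbf v_2}\otimes\varphi_{\mathbf y,\mathbf v_3})\,x=0,\tag{5}$$
$$(I\otimes\chi_{j_1,v_1}\otimes\chi_{j_2,v_2}\otimes\chi_{j_3,v_3})\,x=0.\tag{6}$$
Equation (5) is imposed for all $\mathbf y$ and all $\mathbf v_0,\dots,\mathbf v_3$ that are not all equal. Equation (6) is imposed whenever a constraint forbids $(w_{j_1},w_{j_2},w_{j_3})=(v_1,v_2,v_3)$, with indices repeated for shorter constraints.

Let $Q_e$ select the entries of $x$ that have $e$ among their four indices. Let $R_{j,v}=I\otimes\chi_{j,v}^{\otimes3}$. Then $x(w)\in\ker G$ for every solution $w$, and (P1), (P2), and (P4) hold.

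For (P3), note that $X_{\mathcal I}\subseteq(Z\cap\mathbb R^{\mathcal I})^{\otimes4}$. Apply $(\ast)$ to a basis of $Z\cap\mathbb R^{\mathcal I}$. This gives a set $U$ of at most $(6N)^{r+8}$ assignments whose vectors $z(w)$ span a space containing $Z\cap\mathbb R^{\mathcal I}$. Every $x\in X_{\mathcal I}$ therefore has the form
$$x=\sum\mu(w^0,\dots,w^3)\,z(w^0)\otimes\dots\otimes z(w^3),$$
where $\mu$ is a measure on $U^4$ and $|U^4|\le k_1$.

Suppose that $\mu$ has atoms whose four components are not all equal, and choose $\mathbf y$ uniformly. By (L1), the expected fraction of these atoms that share their image with another such atom is at most $1/150$. By (L2), the expected fraction whose four images are equal is also at most $1/150$. So for some $\mathbf y$, one of these atoms has a nonconstant image shared with no other atom of $\mu$. This contradicts (5).

Thus $x=\sum_{w\in U}\mu(w)z(w)^{\otimes4}$. By (6) and the independence of the $z(w)$, every $w$ with $\mu(w)\ne0$ satisfies all constraints. Take $W_{\mathcal I}$ to be the set of solutions in $U$. ∎

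## Appendix E: Proof of Theorem 1

We distribute the outputs $Q_e$ among the agents so that a vector seen by few agents satisfies the hypothesis of (P3). The attacker must also be able to keep these auxiliary outputs away from $S$. We therefore let it shift them by keys, which are stored in successively shorter encodings.

### 1) Construction

Put $\zeta=\delta/4$. Level 1 is the given description, of length $m_1=m$. Apply Proposition 2 to level $\lambda$, and divide its classes into as few groups of at most $\lceil N^{2\zeta}\rceil$ classes as possible. Level $\lambda+1$ has one unconstrained variable per group. Write $g(e)$ for the group containing $e\in\mathcal E_\lambda$.

The lengths satisfy $m_{\lambda+1}\le\lceil m_\lambda N^{-\zeta}\rceil$. Stop at the first $L\ge2$ with $m_L=1$, so that $L=O(1)$.

At level $L$, use the space $\mathbb R^{\mathbb F}$, with $G_L=0$ and $\mathcal E_L=\emptyset$. Let $x_L(w)=z_L(w)$ be the unit vector indexed by $w$, and let $R_{1,v}$ project onto coordinate $v$. Properties (P2) and (P3) hold at this level as well.

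We use the extractors of Guruswami, Umans, and Vadhan [20, Theorem 1.5]. For any fixed error $\delta$, they give polynomial-time maps that take an $n'$-bit source of min-entropy $k'$ and a uniform seed of $O(\log n')$ bits. The output has $k'/2$ bits and is within statistical distance $\delta$ of uniform.

Take $k'=2\log_2N$ and $n'=O(\log N)$, and encode each $e$ as an $n'$-bit string. Let $\Gamma(e)\subseteq\mathcal V$ be the set of outputs on input $e$ over all seeds. Then $1\le|\Gamma(e)|\le N^\zeta$, and
$$\text{the sets }\Gamma(e)\text{ of any }N^2\text{ distinct indices cover at least }(1-\delta)N\text{ agents.}\tag{7}$$

The state space is the tensor product of the $L$ ambient spaces. Its dimension is polynomial in $N$ and exceeds $N$. Divide its coordinates among the agents, and set $A=B=I$. The outputs are as follows.

- Every agent measures $G_\lambda$ on factor $\lambda$, for every $\lambda$.
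- *Level 0.* Agent $i$ measures $R_{j,i}$ on factor 1, for every $j\in J$.
- *Level $\lambda$, for $1\le\lambda<L$.* For $e\in\mathcal E_\lambda$ and $v\in\mathbb F$, every agent in $\Gamma(e)+v\pmod N$ measures $Q_e\otimes R_{g(e),v}$ on factors $\lambda$ and $\lambda+1$.

All coefficients lie in $\{0,\pm1\}$, and the construction takes time $N^{O(1)}$.

### 2) Proof of Statement 2

Let $w^1$ be a solution with $T(w^1)\cap S=\emptyset$. We choose $w^2,\dots,w^L$ in turn. Given $w^\lambda$, call $e\in\mathcal E_\lambda$ *active* if $Q_ex_\lambda(w^\lambda)\ne0$.

By (P1), the sets $\Gamma(e)$ of the active indices in one group $g$ cover at most $2N^{3\zeta}$ agents. At most $2N^{3\zeta}|S|<N$ cyclic shifts make this union meet $S$. Choose $w_g^{\lambda+1}$ to be any other shift.

Consider the nonzero vector $x_1(w^1)\otimes\dots\otimes x_L(w^L)$. By (P2), it is seen only by the agents in $T(w^1)$ and in the chosen shifted unions. None of them lies in $S$. Their number is at most $m+LmN^{2\zeta}\le mN^\delta$. The claim follows from (1).

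### 3) Proof of Statement 1 and Observability

Let $x\ne0$ be seen by fewer than $(1-\delta)N$ agents. Then $x\in\bigotimes_\lambda\ker G_\lambda$, since otherwise every agent would see it.

For $\lambda=L,\dots,0$, we construct a nonzero vector
$$x^\lambda=\xi^\lambda\otimes x_{\lambda+1}(w^{\lambda+1})\otimes\dots\otimes x_L(w^L),\qquad\xi^\lambda\in\bigotimes_{\lambda'\le\lambda}\ker G_{\lambda'},$$
where each $w^{\lambda'}$ is a solution of its level and $\xi^0$ is a scalar. We maintain the following invariant:

> Every output of level at most $\lambda$ that is nonzero on $x^\lambda$ is nonzero on $x$.

Start with $x^L=x$. Given $x^\lambda$ with $\lambda\ge1$, let $\mathcal I=\{e\in\mathcal E_\lambda:Q_e\xi^\lambda\ne0\}$. This set is empty when $\lambda=L$.

For $e\in\mathcal I$, property (P2) and the invariant show that all agents in $\Gamma(e)+w^{\lambda+1}_{g(e)}$ see $x$. Indices in one class have the same shift. By (7), each class contains fewer than $N^2$ elements of $\mathcal I$. Hence $|\mathcal I|\le N^4$, and (P3) gives
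$$\xi^\lambda=\sum_{w\in W_{\mathcal I}}\xi_w\otimes x_\lambda(w),\qquad \xi_w\in\bigotimes_{\lambda'<\lambda}\ker G_{\lambda'}.\tag{8}$$
Choose $w^\lambda$ with $\xi_{w^\lambda}\ne0$, and put $\xi^{\lambda-1}=\xi_{w^\lambda}$.

The vectors $z_\lambda(w)$, $w\in W_{\mathcal I}$, are independent. So are the vectors $x_\lambda(w)$, because $\sum_vR_{1,v}$ maps them to the $z_\lambda(w)$. An output of level at most $\lambda-1$ acts on factor $\lambda$ either as the identity or as some $R_{j,v}$. In both cases, the images of different terms of (8) cannot cancel. The invariant is therefore preserved.

At $\lambda=1$, property (P4) gives $\mathcal I\ne\emptyset$, so some agent sees $x$. Thus the system is observable.

At $\lambda=0$, the invariant shows that every agent in $T(w^1)$ sees $x$. If $S$ meets every named set, then $C_Sx\ne0$. By (1), $\alpha(S)\ge(1-\delta)N$. ∎
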